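# Stochastic Learning Rates Give Optimal Almost-Sure Acceleration on Nonconvex Problems, and Deterministic Ones Give None

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a random learning rate, drawn without looking at the objective, can give a nonconvex gradient method an almost-sure rate that no deterministic schedule has. It can. For nondegenerate objectives that are bounded or asymptotically quadratic, an i.i.d. learning rate makes gradient descent converge from every initial point if and only if it does so on one-dimensional quadratics. A suitable law attains the optimal rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in every dimension, where $\kappa$ is the condition number. No convexity, separability, momentum or safeguard is needed. On the same class, no deterministic schedule guarantees a rate better than $1-O(1/\kappa)$. A polynomial gap in $\kappa$ remains for Stochastic Gradient Descent at every level of multiplicative noise, and for objectives with degenerate saddle points.

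## 1 Introduction

Most large optimization problems are solved by Stochastic Gradient Descent (SGD) or a close relative, and the main design choice in SGD is the learning rate. Mamalis, Stipanović and Voulgaris [1] proposed to make this choice random. They multiply the stepsize $\eta_k$ by a random variable $u_k$, the stochasticity factor (SF), whose law is set by the user.

For smooth nonconvex objectives, they bound the smallest squared gradient norm almost surely (a.s.) by $o(c_k/\sum_{t<k}\eta_t)$, where $c_k$ depends on the mean and variance of the SF. Under their assumptions $c_k$ stays between two positive constants, so the order is that of the deterministic bound in [2]. The question behind their proposal is therefore still open: does randomizing the learning rate give a nonconvex a.s. rate that no deterministic schedule can give?

This work answers the question when the gradient noise vanishes with the gradient. The gain appears in the exponent of the linear rate. Long steps are useful near critical points and can undo all progress elsewhere. An objective can be built so that the long steps of a deterministic schedule keep falling in the wrong place. A random schedule always has a fixed chance of taking a short step, and this turns out to be enough.

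Long steps accelerate gradient descent on quadratics [3, 4] and on convex functions [5], and they can help convex SGD when the noise is small [6]. The closest work is by Altschuler and Parrilo [7]. They show that i.i.d. inverse-arcsine stepsizes, known for quadratics [8], attain the optimal a.s. rate on separable strongly convex functions and some structured variants. The arcsine law and the function $\Lambda$ below come from that line of work. On general convex functions, random schedules improve on the best deterministic exponent in expectation [9].

For general nonconvex objectives, the known accelerations by stepsize alone use the observed gradients to select and clip the steps [10, 11]. Randomization has also been used to make Newton's method globally convergent [12, 13]. To the author's knowledge, no acceleration was known for learning rates fixed in advance on general nonconvex objectives.

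The main contributions are:

- **An exact criterion for i.i.d. learning rates.** Convergence on all nondegenerate objectives of the class below is equivalent to $\mathbb E\log|1-u\lambda|<0$ for all curvatures $\lambda\in(0,1]$. The same quantity bounds the rate (Theorem 1). The mean learning rate may be infinite.
- **Acceleration at every level of multiplicative noise.** A coin-tossing SF converges without any nondegeneracy assumption and is polynomially faster at minimizers with quadratic growth (Theorem 2).
- **A tight separation.** The best a.s. exponent of a random schedule is exactly $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ (Proposition 1). That of a deterministic schedule is $\Theta(1/\kappa)$ (Theorem 3).

Section 2 gives the setting and two lemmas. Section 3 proves the accelerated rates. Section 4 discusses the choice of the SF, Section 5 treats deterministic learning rates, and Section 6 concludes.

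## 2 Problem Formulation and Assumptions

The problem is to minimize an $L$-smooth function $f:\mathbb R^d\to\mathbb R$. The stepsize is $1/L$, and after dividing $f$ by $L$ it may be assumed that $L=1$. SGD is then
$$x_{k+1}=x_k-u_k\,\hat g(x_k,v_k).\tag{1}$$
The samples $v_k$ are i.i.d., and the nonnegative sequence $(u_k)$ is independent of them. The initial point is arbitrary. Write $g_k=\nabla f(x_k)$ and $\mu=1/\kappa$, and let $\mathcal F_k$ be the history before step $k$.

**Assumption 1.** The Hessian of $f$ is Lipschitz and $\|\nabla^2f\|\le1$. Moreover, either (a) $f$ is bounded, or (b) $\nabla f(x)=Qx+o(\|x\|)$ as $\|x\|\to\infty$, for a symmetric positive definite $Q$.

Case (a) includes periodic objectives. Case (b) includes smooth Lipschitz losses with any amount of weight decay. In both cases $f_*=\inf f$ is finite.

**Assumption 2.** For all $x$, $\mathbb E_v\hat g(x,v)=\nabla f(x)$ and $\mathbb E_v\|\hat g(x,v)\|^2\le B\|\nabla f(x)\|^2$.

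This is the expected smoothness condition of [1, 14] with $A=C=0$, also called strong growth [15]. Exact gradients have $B=1$, and random coordinate descent has $B=d$ for every $f$. Put $\sigma=B-1$.

**Assumption 3.** There is $\rho\in(0,1]$ such that $\|\nabla^2f(x)\nabla f(x)\|\ge\rho\|\nabla f(x)\|$ whenever $\|\nabla f(x)\|\le\rho$. In case (b), also $Q\succeq\rho I$.

By Taylor expansion and compactness, Assumption 3 holds if $f$ is periodic or of type (b) and all its critical points are nondegenerate. Nondegenerate critical manifolds are allowed too. In case (b), Sard's theorem shows that it holds for almost every linear perturbation of $f$.

Let $\mathcal M_\kappa$ be the class of objectives that satisfy Assumptions 1 and 3 and whose Hessians at critical points have no eigenvalue with $0<|\lambda|<\mu$.

**Lemma 1** (Robbins and Siegmund [16]). *Let $V_k,W_k,Z_k$ be finite, nonnegative and adapted, with $\mathbb E[V_{k+1}|\mathcal F_k]+W_k\le V_k+Z_k$. Then, a.s. on the event $\sum Z_k<\infty$, $V_k$ has a finite limit and $\sum W_k<\infty$.*

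Two consequences will be used. First, if its conditional expectations are finite, $V_k$ converges on the event that $\mathbb E[V_{k+1}|\mathcal F_k]\le V_k$ for all large $k$. Second, a nonnegative adapted series converges wherever the series of its conditional expectations does.

The next lemma is what makes randomness useful. It needs expected descent only near critical points. Elsewhere a fixed chance of descent suffices, however much harm the other outcomes do.

**Lemma 2.** *Let $F_k$ be adapted and bounded below, and let $G_k\in[0,1]$ be adapted. Let $E_k\in\mathcal F_{k+1}$ satisfy $\mathbb P(E_k|\mathcal F_k)=p>0$. Suppose that, for some $c,\delta_0>0$:*

*(i) $\mathbb E[F_{k+1}|\mathcal F_k,E_k]\le F_k-cG_k$ always;*

*(ii) $\mathbb E[F_{k+1}|\mathcal F_k]\le F_k-cG_k$ whenever $G_k\le\delta_0$.*

*Then a.s. either $F_k\to\infty$, or $F_k$ converges and $\sum G_k<\infty$.*

*Proof.* Assume $F_k\ge0$. Choose $\theta\ge1/c$ with $pe^{\theta c\delta_0}\ge2$, and let $Y_k=e^{-\theta F_k}$. If $G_k\le\delta_0$, then (ii) and Jensen's inequality give $\mathbb E[Y_{k+1}|\mathcal F_k]\ge Y_ke^{G_k}$. Otherwise (i) gives $\mathbb E[Y_{k+1}|\mathcal F_k]\ge pe^{\theta c\delta_0}Y_k\ge2Y_k$. In both cases
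$$\mathbb E[Y_{k+1}|\mathcal F_k]\ge Y_k+Y_kG_k.$$
By Lemma 1 applied to $1-Y_k$, the sequence $Y_k$ converges and $\sum Y_kG_k<\infty$. The two alternatives correspond to a zero and a positive limit. ∎

## 3 Accelerated Almost-Sure Convergence Rates

For an i.i.d. SF with the law of $u$, define $\Lambda(\lambda)=\mathbb E\log|1-u\lambda|$.

**Theorem 1.** *Let Assumptions 1–3 hold. Let the $u_k$ be i.i.d. with $\mathbb Eu^\nu<\infty$ for some $\nu>0$, and suppose that*
$$\Lambda(\lambda)<0\quad\text{for all }\lambda\in(0,1].\tag{2}$$

*1.1. If $B=1$, then a.s. $x_k$ converges to a critical point $z$, and*
$$\limsup_{k\to\infty}\tfrac1k\log\|g_k\|\le\max\{\Lambda(\lambda):\lambda\text{ is a positive eigenvalue of }\nabla^2f(z)\},$$
*where $\max\emptyset=-\infty$.*

*1.2. Let $K\subset(0,1]$ be compact and $\max_K\Lambda<\ell<0$. There is $B_0>1$, depending only on $\rho$, $K$, $\ell$ and the law of $u$, with the following property. If $B\le B_0$, then a.s. $x_k$ converges to a critical point $z$, and $\|g_k\|=O(e^{\ell k})$ whenever the nonzero eigenvalues of $\nabla^2f(z)$ lie in $K$.*

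The second result drops Assumption 3 and the restriction on $B$. Its SF is generated in independent rounds from a fixed list $w$ of $T$ numbers. Each round starts with a fair coin toss. On heads it takes one step with $u=1/B$. On tails it takes $T$ steps with the entries of $w$.

Call $z$ a *$\mu$-minimizer* if $f(x)-f(z)\ge\frac\mu2\operatorname{dist}(x,\{f=f(z)\})^2$ for all $x$ near $z$.

**Theorem 2.** *For all $B,\kappa\ge1$ there is a list $w$ of length*
$$T\le5\cdot10^4\,B\,\kappa^{1-1/(350\sqrt B)},\qquad\text{and }T\le6\sqrt\kappa\ \text{ if }B=1,$$
*with the following property. Let Assumptions 1 and 2 hold, and let $\|\hat g(x,v)\|\le\Gamma\|\nabla f(x)\|$ for some constant $\Gamma$. Then a.s. $f(x_k)$ converges and $\sum\|g_k\|^2<\infty$. Moreover, a.s. on the event that the iterates accumulate at a $\mu$-minimizer, they converge to it and*
$$\limsup_{k\to\infty}\tfrac1k\log\|g_k\|\le-\frac1{10T}.$$

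Some remarks are in order. First, condition (2) is necessary. On $f(x)=\lambda x^2/2$ with $x_0\ne0$, the sequence $\log|x_k|$ is a random walk with drift $\Lambda(\lambda)$, and it tends to $-\infty$ only if the drift is negative. Quadratics are thus the worst case for an i.i.d. learning rate. Section 5 shows that deterministic schedules behave very differently.

Second, what matters is $\Lambda$, and not the mean or variance of the SF. These may be infinite, so $f(x_k)$ need not decrease in expectation.

Third, the algorithm does not need to know $\rho$, $\Gamma$, $d$ or the Lipschitz constant of the Hessian. For a finite sum of $n$ terms, $\Gamma=\sqrt{nB}$ follows from Assumption 2.

Finally, the rates are asymptotic, as in [1, 2, 7]. The time before they set in is a.s. finite, but it depends on $f$ and may be very long. No finite-horizon acceleration is claimed, and the constants are not optimized.

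### 3.1 Proof of Theorem 1

Consider one step $x'=x-u\hat g$. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\xi=\hat g-g$, and use primes for values at $x'$. Constants $C$ may depend on $f$. Assume $B\le2$.

**Step 1: one-step estimates.** By Fatou's lemma, $\Lambda$ is upper semicontinuous. Let $K\subset(0,1]$ be compact and $\max_K\Lambda<\ell<0$.

As $s\downarrow0$, $(\mathbb E|1-u\lambda|^s)^{1/s}$ decreases to $e^{\Lambda(\lambda)}$. By dominated convergence, each point of $K$ therefore has a neighborhood $I$ with $\mathbb E\sup_{\lambda\in I}|1-u\lambda|^s\le e^{s\ell}$ for some $s>0$. By Jensen's inequality the same holds for every smaller $s$.

Compactness now gives smooth functions $\chi_1,\dots,\chi_m:\mathbb R\to[0,1]$, compactly supported in $(0,\infty)$, whose sum is $1$ on an open set $O\supset K$. They can be chosen so that, for all small $s$,
$$\mathbb E\,b_j(u)\le e^{s\ell},\qquad b_j(u):=\max\{|1-u\lambda|^s:\lambda\in\operatorname{supp}\chi_j,\ \lambda\le1\}.\tag{3}$$
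Fix such an $s$ with $2s\le\min(\nu,1)$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\rho/2]$ and to $0$ on $[-\rho/4,\infty)$. Define
$$A_j(x)=\|\chi_j(H)g\|^s,\qquad A=\sum_{j=1}^mA_j,\qquad U(x)=\|\chi_0(H)g\|^s.$$
Thus $A$ measures the gradient along positive curvature and $U$ along negative curvature. Always $A+U\le(m+1)\|g\|^s$.

Let $\Omega$ be the set of $x$ such that $\|g\|\le\rho$ and every eigenvalue of $H$ in $[\rho/2,1]$ lies in $O$. Let $\Pi$ project onto the eigenspaces of $H$ with $|\lambda|\ge\rho/2$. On $\Omega$, Assumption 3 gives $\rho^2\|g\|^2\le\frac{\rho^2}4\|g\|^2+\|\Pi g\|^2$. Also $\|\Pi g\|\le\sum_{j=0}^m\|\chi_j(H)g\|$. Since $t\mapsto t^s$ is subadditive,
$$A+U\ge(\rho/2)^s\|g\|^s\quad\text{on }\Omega.\tag{4}$$

The maps $H\mapsto\chi_j(H)$ are Lipschitz in the Frobenius norm. Moreover, $g'=(I-uH)g-uH\xi+O(u^2\|\hat g\|^2)$ and $\|g'\|\le\|g\|+u\|\hat g\|$. Hence
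$$\|\chi_j(H')g'-\chi_j(H)(I-uH)g\|\le u\|\xi\|+C(1+u)^2(\|g\|+\|\hat g\|)^2.$$
Taking $s$-th powers gives
$$A'\le\sum_jb_j(u)A_j+e,\qquad U'\ge(1+u\rho/4)^sU-e,\tag{5}$$
where $e=(m+1)u^s\|\xi\|^s+C(1+u)^{2s}(\|g\|+\|\hat g\|)^{2s}$.

Since $\Lambda(1)<0$, there is an interval $[u_-,u_+]\subset(0,2)$ such that the event $E=\{u\in[u_-,u_+]\}$ has positive probability. Both unconditionally and given $E$,
$$\mathbb Ee\le C_0\sigma^{s/2}\|g\|^s+C\|g\|^{2s},\tag{6}$$
where $C_0$ does not depend on $f$.

**Step 2: global convergence.** Apply Step 1 with $K=[\rho/2,1]$, so that $\Omega=\{\|g\|\le\rho\}$. Let $N=A-U$. Both unconditionally and given $E$, the mean of $b_j(u)$ is below $1$ and the mean of $(1+u\rho/4)^s$ is above $1$. By (5),
$$\mathbb EN'\le N-c(A+U)+2\,\mathbb Ee$$
in both senses, with $c>0$ depending only on $\rho$, $s$ and the law of $u$.

Let $\bar N$ be $N$ clipped to $[-1,1]$. Then $\bar N=N$ for small $\|g\|$, and $\mathbb E(\bar N'-N')\le\mathbb EN'^2\le C\|g\|^{2s}$. By (4) and (6), if $\sigma$ is below a threshold depending only on $\rho$, $s$ and the law of $u$, there are $c_1,\delta_1>0$ such that
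$$\mathbb E\bar N'\le\bar N-c_1\|g\|^s\quad\text{for }\|g\|\le\delta_1,\tag{7}$$
both unconditionally and given $E$.

Let $h=(1+f-f_*)^s$. Subadditivity and smoothness give
$$\mathbb Eh'-h\le\mathbb E\big(u\|g\|\|\hat g\|+u^2\|\hat g\|^2\big)^s\le C\|g\|^{2s}.\tag{8}$$
Require also $Bu_+<2$. Then $\mathbb E[f(x')|E]\le f(x)-c'\|g\|^2$ for some $c'>0$, and concavity gives
$$\mathbb E[h'|E]\le h-c's(1+f-f_*)^{s-1}\|g\|^2.$$
On $\{\|g\|>\delta_1\}$ this decrease is at least some $c_2>0$. This is clear in case (a). In case (b) it holds because $\|g\|^2$ and $f$ are both of order $\|x\|^2$ at infinity.

Put $F=h+\frac{c_2}4\bar N$. Given $E$, the expected decrease of $F$ is at least $c_2/2$ if $\|g\|>\delta_1$, and at least $\frac{c_1c_2}4\|g\|^s$ otherwise. By (7) and (8), its unconditional expected decrease is at least $\frac{c_1c_2}8\|g\|^s$ when $\|g\|$ is small enough. So Lemma 2 applies with $G_k=\min(\|g_k\|^s,1)$.

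The alternative $F(x_k)\to\infty$ is impossible in case (a). In case (b) it forces $\|x_k\|\to\infty$. To exclude this, let $D(x)=\sum_{j=1}^m\|\chi_j(Q)x\|^s$. The spectrum of $Q$ lies in $[\rho,1]$, so $D(x)\ge\|x\|^s$. Since $x'=(I-uQ)x-u(\xi+o(\|x\|))$, (3) gives
$$\mathbb ED'\le e^{s\ell}D+C_0\big(\sigma^{s/2}+o(1)\big)\|x\|^s\le D$$
for small $\sigma$ and large $\|x\|$. By Lemma 1, $D(x_k)$ cannot tend to infinity.

Therefore $\sum\|g_k\|^s<\infty$ a.s. Since $\mathbb E\|x'-x\|^s\le C\|g\|^s$, also $\sum\|x_{k+1}-x_k\|^s<\infty$. Hence $x_k$ converges to a critical point $z$. If $B=1$, the argument works for every small $s$, so $\sum\|g_k\|^s<\infty$ for all $s>0$.

**Step 3: the rate.** Let $K$ be compact and $\max_K\Lambda<\ell'<\ell<0$. Apply Step 1 with $K$ and $\ell'$. Work on the event that the positive eigenvalues of $\nabla^2f(z)$ lie in $K$. Then $x_k\in\Omega$ for all large $k$. The key claim is that
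$$U(x_k)\le2A(x_k)\quad\text{for all large }k.\tag{9}$$

In case 1.2, $\nabla^2f(z)$ has no negative eigenvalue, so eventually $U(x_k)=0$.

In case 1.1, let $\Psi=(1-A/U)_+$, with $\Psi=0$ where $U=0$. Suppose $x\in\Omega$ and $A<U$. By (4), $e\le\varepsilon U$ with $\varepsilon=C(1+u)^{2s}\|g\|^s$. So (5) gives
$$U'\ge(1-\varepsilon)U,\qquad\Psi'\ge1-\frac{\sum_jb_j(u)A_j}{U}-2\varepsilon.$$
The second inequality is trivial if its right side is nonpositive. Otherwise $\varepsilon<1/2$, and $1-A'/U'$ is at least that right side divided by $1-\varepsilon$.

It follows from (3) that, for every $x$,
$$\mathbb E\Psi'\ge\Psi-C\|g\|^s-\mathbf 1\{x\notin\Omega\}.$$
By Lemma 1 applied to $1-\Psi$, the sequence $\Psi(x_k)$ converges. Also $\sum\varepsilon_k<\infty$ a.s. If the limit of $\Psi(x_k)$ were positive, then eventually $U(x_{k+1})\ge(1-\varepsilon_k)U(x_k)>0$. Then $U(x_k)$ would stay away from zero, contradicting $g_k\to0$. So $\Psi(x_k)\to0$, which proves (9).

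If $x\in\Omega$ and $U\le2A$, then $\|g\|^s\le3(2/\rho)^sA$ by (4). By (3), (5) and (6), $\mathbb EA'\le e^{s\ell}A$ for such $x$, provided $\|g\|$ is small and $\sigma$ is below a threshold independent of $f$ and $d$. By Lemma 1, $e^{-s\ell k}A(x_k)$ converges. Hence $\|g_k\|=O(e^{\ell k})$, which proves 1.2.

For 1.1, apply this to all rational $\ell<0$ and all sets $K\subset\{\Lambda<\ell\}$ that are finite unions of closed intervals with rational endpoints. There are countably many such pairs. Since $\{\Lambda<\ell\}$ is open in $(0,1]$, each of its finite subsets lies in such a $K$. ∎

### 3.2 Proof of Theorem 2

For a continuous $r\ge0$ on $[0,1]$ with maximum $\|r\|$, define
$$(\mathcal T_ur)(\lambda)=(1-u\lambda)^2r(\lambda)+\sigma u^2\lambda^2\|r\|.$$
For a list $w=(u_0,\dots,u_{T-1})$, put $\mathcal T_w=\mathcal T_{u_0}\circ\dots\circ\mathcal T_{u_{T-1}}$ and $P_w(\lambda)=\prod_t(1-u_t\lambda)$. Let $r_t=\mathcal T_{(u_t,\dots,u_{T-1})}[\lambda]$, where $[\lambda]$ is the identity function and $r_T=[\lambda]$.

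Call $w$ *$S$-admissible* if
$$r_0(\lambda)\le\frac\lambda{1+S\lambda}\ \text{ on }[0,1],\qquad\sigma\sum_{i\ge t}u_i^2\|r_{i+1}\|\le2\sum_{i\ge t}u_i\ \text{ for all }t.\tag{10}$$
Steps 1–3 prove the conclusions for every $S$-admissible list with $S\ge10\kappa$. Steps 4 and 5 construct short lists of this kind.

**Step 1: descent over the list.** Each $r_t$ is a polynomial of the form $\lambda-\lambda^2\psi_t(\lambda)$, where $\psi_T=0$ and
$$\psi_t=2u_t-u_t^2\lambda+(1-u_t\lambda)^2\psi_{t+1}-\sigma u_t^2\|r_{t+1}\|.$$
The second condition in (10) says that $\psi_t(0)\ge0$. Backward induction then gives $\psi_t(\lambda)\ge\psi_t(0)$ for $\lambda\le0$. Together with the first condition, this yields on all of $[-1,1]$
$$r_t\le\|r_t\|,\qquad\psi_0(\lambda)\ge\frac S{1+S\lambda_+}.$$

Run the list from a point $x_0$. By the bound $\Gamma$, both $\|x_t-x_0\|$ and $\|g_t\|$ are at most $C_1\|g_0\|$. Suppose that a symmetric $H$ with $\|H\|\le1$ and a number $\varepsilon\le1$ satisfy
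$$\|\nabla f(y)-g_0-H(y-x_0)\|\le\varepsilon\|g_0\|\quad\text{for }\|y-x_0\|\le C_1\|g_0\|.\tag{11}$$
With $\xi_t=\hat g_t-g_t$, it follows that
$$g_{t+1}=(I-u_tH)g_t-u_tH\xi_t+O(\varepsilon\|g_0\|),$$
$$f(x_{t+1})=f(x_t)-u_t\langle g_t,\hat g_t\rangle+\tfrac12u_t^2\langle\hat g_t,H\hat g_t\rangle+O(\varepsilon\|g_0\|^2).$$
For $V_t=2f(x_t)-\langle g_t,\psi_t(H)g_t\rangle$, substitution gives
$$\mathbb E_tV_{t+1}=V_t+u_t^2\Big(\mathbb E_t\langle\xi_t,r_{t+1}(H)\xi_t\rangle-\sigma\|r_{t+1}\|\,\|g_t\|^2\Big)+O(\varepsilon\|g_0\|^2).$$
The bracket is nonpositive. Summing over $t$, and writing $H_+$ for the positive part of $H$,
$$\mathbb Ef(x_T)\le f(x_0)-\tfrac12\langle g_0,S(I+SH_+)^{-1}g_0\rangle+C\varepsilon\|g_0\|^2.\tag{12}$$
For small $\varepsilon$, the right side is at most $f(x_0)-\|g_0\|^2/8$.

**Step 2: global convergence.** Let $y_n$ be the iterate at the start of round $n$. On heads, the expected decrease of $f$ is at least $\|\nabla f(y_n)\|^2/(2B)$. Condition (11) holds with $H=\nabla^2f(x_0)$ and $\varepsilon=O(\|g_0\|)$. So Lemma 2 applies with $F_n=f(y_n)$ and $G_n=\min(\|\nabla f(y_n)\|^2,1)$.

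In case (b), condition (11) also holds with $H=Q$ and $\varepsilon\to0$ as $\|x_0\|\to\infty$. Lemma 1 therefore excludes $f(y_n)\to\infty$.

Thus $f(y_n)$ converges and $\sum\|\nabla f(y_n)\|^2<\infty$. The bounds within a round extend both statements to all iterates.

**Step 3: the rate.** Let $z$ be a $\mu$-minimizer, and put $D=f-f(z)$. For $x$ near $z$, let $x+v$ be a nearest point of $\{f=f(z)\}$. Then $\|v\|^2\le2\kappa D(x)$. Also $\|g\|^2\le2D(x)$, because $f(x-g)\ge f(z)$.

As $x\to z$, $H_+-H\to0$. Completing the square and applying Taylor's formula,
$$\tfrac12\langle g,S(I+SH_+)^{-1}g\rangle\ge-\langle g,v\rangle-\tfrac12\langle v,H_+v\rangle-\frac{\|v\|^2}{2S}\ge\big(0.9-o(1)\big)D(x).$$
By (12), the list at least halves $D$ in expectation near $z$. So there is $r>0$ such that every round starting at $y\in\mathbb B(z,2r)$ and ending at $y'$ satisfies
$$D(y')\ge0,\qquad\mathbb ED(y')\le\tfrac34D(y),\qquad\|\nabla f(y)\|^2\le2D(y).\tag{13}$$

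Countably many of the balls $\mathbb B(z,r)$ cover all $\mu$-minimizers. Fix one of them. Critical points are fixed by (1), so (13) forces $D=0$ at every critical point in this ball.

Suppose the iterates accumulate at such a point. Then for each $\varepsilon>0$ there is a first round $n_0$ starting in $\mathbb B(z,r)$ with $D\le\varepsilon^2$. Discard paths once they leave $\mathbb B(z,2r)$. By (13), the mean of $D(y_{n_0+n})$ is then at most $(3/4)^n\varepsilon^2$.

The expected path length until exit is therefore at most $C\varepsilon$, so the exit probability is at most $C\varepsilon/r$. On paths that never exit, $\sum_n(5/4)^nD(y_{n_0+n})<\infty$ a.s. Letting $\varepsilon\to0$ shows that $\|\nabla f(y_n)\|=O((4/5)^{n/2})$ a.s. on the accumulation event. In particular, the iterates converge. A round has at most $T$ steps and $\frac12\log\frac54>\frac1{10}$, which gives the stated rate.

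**Step 4: the list for $B=1$.** Take $T=\lceil5\sqrt\kappa\rceil$, $n=2T+1$ and the Chebyshev steps $\sin^{-2}(i\pi/n)$ for $1\le i\le T$. Then $P_w(\sin^2\theta)=\sin(n\theta)/(n\sin\theta)$.

Let $\lambda_1=\sin^2(\pi/n)\in[4/n^2,10/n^2]$. For $\lambda\le\lambda_1$, $P_w^2\le1-\lambda/\lambda_1$. For $\lambda\ge\lambda_1$, $P_w^2\le1/(n^2\lambda)$. In both cases $P_w^2\le1/(1+n^2\lambda/10)$. So the list is admissible with $S=n^2/10\ge10\kappa$.

**Step 5: the list for general $B$.** The construction is recursive, like the fractal schedules in [4, 5]. It places a long cooling phase before each long step, which keeps the noise from accumulating across scales.

Write $\mathcal T_wr=P_w^2r+\mathcal N_wr$. Both $\mathcal T_w$ and $\mathcal N_w$ are monotone, subadditive and positively homogeneous. In particular $\mathcal N_wr\le\|r\|\mathcal N_w1$. For a concatenation of lists,
$$\mathcal N_{ww'}r=\mathcal N_w(\mathcal T_{w'}r)+P_w^2\,\mathcal N_{w'}r.\tag{14}$$
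Put $\delta=1/150$. Call $w$ a *block of size $\tau$* if its entries sum to $\tau$ and, on $[0,1]$,
$$|P_w|\le\frac1{1+\tau\lambda},\qquad\mathcal N_w1\le\delta\Big(\frac{\tau\lambda}{1+\tau\lambda}\Big)^2.$$
A block satisfies $\mathcal T_w1\le1$.

Let $n_0=\lceil600B\rceil$, and let $w_0$ consist of $n_0$ copies of $1/n_0$. Since $\mathcal T_{1/n_0}1\le1$, it follows that $\mathcal N_{w_0}1\le\sigma\lambda^2/n_0\le\delta\lambda^2/4$. So $w_0$ is a block of size $S_0=1$.

Put $\omega=1/(25\sqrt B)$ and $q=7+\omega$. With exponents denoting repetition, define
$$z_j=w_j^{5}\,w_{j-1}^{10}\cdots w_0^{5\cdot2^j},\qquad h_j=\omega q^j,\qquad w_{j+1}=(z_j,h_j).$$
By induction, the entries of $z_j$ sum to $5q^j$, and those of $w_{j+1}$ sum to $S_{j+1}=(5+\omega)q^j$. Consequently
$$S_j\ge\tfrac57q^j,\qquad5\le S_{j+1}/S_j\le8,\qquad2Bh_j^2\le\delta S_j^2.$$

*Estimates for $z_j$.* Suppose that $w_0,\dots,w_j$ are blocks. Let $y$ consist of the last $n$ blocks of $z_j$, with sizes $\tau_1\ge\dots\ge\tau_n=1$, and put $R_i=\tau_{i+1}+\dots+\tau_n$. In $z_j$, the copies of $w_{l-1}$ have total size at least $2^{j-l}S_l$. Hence $R_i\ge\tau_i$ for $i<n$. Moreover, for every $t$,
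$$\sum_{i<t}\frac{\tau_i^2}{(\tau_{i+1}+\dots+\tau_t)^2}\le72.\tag{15}$$
To see this, let block $t$ be a copy of $w_l$. The other copies of $w_l$ contribute at most $2$, and the copies of $w_{l+1}$ at most $64+2$. For $l'\ge l+2$, the copies of $w_{l'}$ contribute at most $\sum_{i\ge2^{j-l'}}i^{-2}\le2\cdot2^{l'-j}$. These last terms sum to at most $4$.

Fix a function $r$. Let $r^{(i)}$ be its image under the blocks of $y$ that follow block $i$, and put $M_i=\|r^{(i)}\|$. By (14), for $0\le i\le n$,
$$r^{(i)}(\lambda)\le\frac{r(\lambda)}{(1+R_i\lambda)^2}+\delta\sum_{t>i}\frac{M_t\tau_t^2\lambda^2}{(1+(\tau_{i+1}+\dots+\tau_t)\lambda)^2}.\tag{16}$$
Take maxima, multiply by $\tau_i^2$ and sum over $i\ge1$. Since $72\delta<1/2$, (15) gives
$$\sum_i\tau_i^2M_i\le2\sum_i\tau_i^2\max_\lambda\frac{r(\lambda)}{(1+R_i\lambda)^2}.$$
For $r=[\lambda^2]$, the right side is at most $2\cdot73$ by (15). For $r=[\lambda]$, it is at most $2\sum\tau_i$. Using (16) with $i=0$ in the first case,
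$$\mathcal T_y[\lambda^2]\le\frac{2\lambda^2}{(1+\tau_1\lambda)^2},\qquad\text{and}\qquad\sum_i\tau_i^2M_i\le2\sum_i\tau_i\ \text{ for }r=[\lambda].\tag{17}$$

*The list $w_{j+1}$ is a block.* Write $w_{j+1}=(w_j,y,h)$, where $h=h_j$ and $y$ also starts with $w_j$. Put $a=S_j\lambda$ and $\zeta=S_{j+1}\lambda\in[5a,8a]$.

If $h\lambda\le1$, the bound on $P_{w_{j+1}}$ follows from $1-h\lambda\le1/(1+h\lambda)$. Otherwise $|P_{w_{j+1}}|\le a/(1+a)^5\le1/(1+8a)$.

Since $\mathcal T_h1\le1+Bh^2\lambda^2$, (14) and (17) give
$$\mathcal T_{(y,h)}1\le\frac{1+2\delta a^2}{(1+a)^2}\le1,\qquad\mathcal N_{(y,h)}1\le\mathcal N_y1+\frac{\delta a^2}{(1+a)^2}.$$
Let $p_t=1/(1+\tau_t\lambda)$, with $t$ running over the blocks of $z_j$. Then $(1-p_t)^2\le(1-p_t^2)\frac a{2+a}$ and $\prod p_t^2\ge e^{-2\zeta}$. By (14) and telescoping,
$$\delta^{-1}\mathcal N_{w_{j+1}}1\le\sum_t(1-p_t)^2\prod_{i<t}p_i^2+\frac{a^2}{(1+a)^4}\le\frac a{2+a}\min(1,2\zeta)+\frac{a^2}{(1+a)^4}.$$
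If $\zeta\le1$, this is at most $a\zeta+a^2\le\zeta^2/4$. If $\zeta\ge1$, it is at most $\frac a{1+a}\le\frac\zeta{3+\zeta}$. In both cases it is at most $\zeta^2/(1+\zeta)^2$. By induction, every $w_j$ is a block.

*Admissibility and length.* Let $J$ be minimal with $q^J\ge2\kappa$. Take $w=z_J$ and $S=5q^J\ge10\kappa$. Since $S_J\ge S/7$, (16) and (17) give
$$r_0(\lambda)\le\frac{\lambda(1+98\delta S\lambda)}{(1+S\lambda)^2}\le\frac\lambda{1+S\lambda}.$$

It remains to check the second condition in (10). Dividing $\mathcal N$ by $\lambda^2$ and letting $\lambda\downarrow0$ shows that block $i$ contributes at most $\delta\tau_i^2M_i$ to its left side. Suppose step $t$ lies in a block $i$ other than the last. By (17), the left side is at most $2\delta(\tau_i+R_i)\le4\delta R_i$, which suffices. In the last block, $\|r_{t+1}\|\le1$ and $\sigma u_t\le1$, which also suffices.

If $z_j$ has length $5X_j$, then $X_0=n_0$ and $X_{j+1}=7X_j+1$. So $T\le3010B\cdot7^J$. Finally, $q^J\le15\kappa$ and
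$$1-\frac{\log7}{\log q}\ge\frac\omega{q\log q}\ge\frac1{350\sqrt B}.$$
This gives the bound on $T$. ∎

## 4 Discussion on the Stochasticity Factor

Theorem 1 reduces the design of an i.i.d. SF to the scalar function $\Lambda$. For example, take a uniform SF, the family used in [1], on the interval $[0,b]$. Then
$$\Lambda(\lambda)=\frac{(t-1)\log|t-1|-t}{t},\qquad t=b\lambda.$$
Condition (2) holds for $b=4.5$. The mean learning rate is then $2.25$, above the stability limit $2$ of a constant learning rate. Other laws do much better.

Let $\mathcal A_\kappa$ be the law of $u$ when $1/u$ has the arcsine density $1/(\pi\sqrt{(1-t)(t-\mu)})$ on $[\mu,1]$. Its mean is $\sqrt\kappa$. Put $r_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Proposition 1.** *Let $B=1$ and $\kappa>1$.*

*(a) If the $u_k$ are i.i.d. with law $\mathcal A_\kappa$, then $\limsup\|g_k\|^{1/k}\le r_\kappa$ a.s., for every $f\in\mathcal M_\kappa$ and every $x_0$.*

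*(b) No random sequence $(u_k)$, with any dependence, has this property with a smaller constant.*

*(c) The mixture $\sum_{j\ge1}\frac6{\pi^2j^2}\mathcal A_{4^j}$ does not depend on $\kappa$ and has infinite mean. With this i.i.d. SF, for every $f\in\mathcal M_\kappa$ and every $x_0$,*
$$\limsup_{k\to\infty}\tfrac1k\log\|g_k\|\le-\frac1{2\sqrt\kappa\,(1+\log_4\kappa)^2}\quad a.s.$$

*Proof.* *Case (a).* The law $\mathcal A_\kappa$ has $\Lambda(\lambda)=\log r_\kappa$ for all $\lambda\in[\mu,1]$ [7, Lemma 2.2]. For $0<\lambda<\mu$, $u\lambda\in(0,1)$, so $\Lambda(\lambda)<0$. Apply Theorem 1.

*Case (b).* This is the classical polynomial argument. Suppose a constant $r<r_\kappa$ works on all quadratics $\lambda x^2/2$ with $\lambda\in[\mu,1]$. Let $p_k(\lambda)=\prod_{t<k}(1-u_t\lambda)$. By Fubini's theorem, some realization has $\limsup|p_k(\lambda)|^{1/k}\le r$ for almost every $\lambda$.

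For any $\varepsilon\in(0,1)$, it follows that $|p_k|\le(r+\varepsilon)^k$ on a fraction $1-\varepsilon$ of $[\mu,1]$ for all large $k$. Remez's inequality [17, Theorem 5.1.1] then gives
$$\max_{[\mu,1]}|p_k|\le\Big((r+\varepsilon)\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\Big)^k.$$
But $p_k(0)=1$, so Chebyshev's extremal theorem gives $\max_{[\mu,1]}|p_k|\ge r_\kappa^k$. This is a contradiction for small $\varepsilon$.

*Case (c).* In each component, $1/u$ stochastically dominates an arcsine variable on $[0,1]$. Hence $\mathbb Eu^{1/4}<\infty$. The mean is a multiple of $\sum2^j/j^2=\infty$. Every component has negative $\Lambda$ on $(0,1]$. The component $j=\lceil\log_4\kappa\rceil$ has $\Lambda\le-2^{1-j}\le-\kappa^{-1/2}$ on $[\mu,1]$. Apply Theorem 1. ∎

Part (a) also covers non-separable convex problems such as ridge-regularized logistic regression. Under Assumption 1, it thus removes the separability hypothesis from the upper bound of [7].

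## 5 Results for Deterministic Learning Rates

The constant learning rate $2/(1+\mu)$ achieves the rate $(\kappa-1)/(\kappa+1)$ on $\mathcal M_\kappa$, by Theorem 1. The next result shows that no deterministic schedule improves the order of this exponent. It holds for the best iterate, which is the criterion of [1], and for an open set of initial points.

**Theorem 3.** *Let $\kappa\ge300$, and let $(u_k)$ be any deterministic nonnegative sequence. There are a smooth bounded $f\in\mathcal M_\kappa$ on $\mathbb R$ and an open interval of initial points for which gradient descent satisfies*
$$\limsup_{k\to\infty}\tfrac1k\log\min_{t\le k}|f'(x_t)|\ge-\frac{300}\kappa.$$
*If $u_k\ge100$ infinitely often, then in addition $f'(x_k)$ does not tend to zero.*

*Proof.* Let $\varphi(x)=\mu\sin x+\frac12\sin^3x$, and start with $f'=-\varphi$. The critical points are the multiples of $\pi$, where $|f''|=\mu$. Everywhere $|f''|\le0.6$. So $f\in\mathcal M_\kappa$.

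Step $t$ applies the map $\Phi_t(x)=x+u_t\varphi(x)$. These maps fix the critical points and commute with translation by $2\pi$. Every composition of them therefore takes all values in $[0,\pi]$. Call step $t$ *long* if $u_t\ge100$, and *short* otherwise. For a short step,
$$u_t\varphi(a)\le150\mu a\quad\text{for }0\le a\le\sqrt\mu.\tag{18}$$

*Case 1: all steps from some time $k_0$ on are short.* The initial points with $x_{k_0}\in(\pi-\sqrt\mu,\pi)$ form a nonempty open set. For them, no earlier iterate is critical. Since $\varphi(\pi-a)=\varphi(a)$, (18) shows that each later step multiplies $\pi-x_t$ by a factor in $[1-150\mu,1]$. As $1-150\mu\ge e^{-300\mu}$, the claim follows.

*Case 2: there are infinitely many long steps $k_1<k_2<\cdots$.* Let $I=[1/2,\pi/2]$. A short step maps $[0,\pi/2]$ onto a superset of itself. Since $\varphi(\pi/2)-\varphi(1/2)\ge0.44$, a long step maps $I$ onto an interval of length at least $44$. This interval contains $2\pi n+[0,\pi/2]$ for some $n\ge1$.

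Hence there are nondecreasing integers $n_t$, for $t>k_1$, that change only at long steps and have the following property. Put $J_t=2\pi n_t+I$ if step $t$ is long, and $J_t=2\pi n_t+[0,\pi/2]$ otherwise. Then $\Phi_t(J_t)\supset J_{t+1}$. By nested compact sets, there is a point $y$ such that the orbit with $x_{k_1+1}=y$ satisfies $x_t\in J_t$ for all $t>k_1$.

Along this orbit, $|f'(x_{k_i})|\ge\varphi(1/2)>0.05$ for every $i\ge2$. Let $a_t=x_t-2\pi n_t$. At a long step, $a_t\ge1/2\ge\sqrt\mu$. At a short step, (18) shows that either $a_t\ge\sqrt\mu$ or $a_t\ge e^{-150\mu}a_{t+1}$. By backward induction,
$$|f'(x_t)|\ge\tfrac12\mu a_t\ge\tfrac12\mu^{3/2}e^{-150\mu k_i}\qquad(k_1<t\le k_i).$$
Translating $y$ by a multiple of $2\pi$ preserves all these bounds.

It remains to send an interval of initial points to $y$. Let $u=u_{k_1}$. Translate $y$ so that
$$0<\frac{y-\pi/2}u-\varphi(\pi/2)\le\frac{2\pi}u<0.07.$$
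Then $y>50$. Add to $\varphi$ a nonnegative smooth bump, supported in $[\pi/2-1,\pi/2+1]$ and with slope at most $0.2$ in absolute value, so that the new function equals $(y-x)/u$ near $\pi/2$. This is possible because, at $\pi/2$, the required bump has height in $(0,0.07)$ and slope $-1/u$.

The new objective is bounded, has the same critical points and curvatures there, and belongs to $\mathcal M_\kappa$. The orbit of $y$ moves to the right and never meets the bump. Step $k_1$ now maps a neighborhood of $\pi/2$ to $y$. The initial points that reach this neighborhood at time $k_1$ form a nonempty open set, and none of their first $k_1+1$ iterates is critical. Both claims follow. ∎

The best guaranteed values of $-\limsup\frac1k\log\|g_k\|$ with exact gradients can now be compared.

| Learning rate | Quadratics with spectrum in $[\mu,1]$ | Nonconvex class $\mathcal M_\kappa$ |
|---|---|---|
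| Constant | $\Theta(1/\kappa)$ | $\Theta(1/\kappa)$ |
| Deterministic | $\Theta(1/\sqrt\kappa)$ [3] | $\Theta(1/\kappa)$ (Theorem 3) |
| Random | $\log(1/r_\kappa)$ [7, 8] | $\log(1/r_\kappa)$ (Proposition 1) |

Exact gradients satisfy Assumption 2 for every $B$, and the objectives in Theorem 3 have $\mu$-minimizers as their local minimizers. So a deterministic schedule that matches the convergence guarantee of Theorem 2 must have $u_k<100$ eventually. By Case 1, its exponent at such minimizers is then $O(1/\kappa)$. For each fixed $B$, the exponent in Theorem 2 is larger by a power of $\kappa$.

## 6 Conclusion and Future Work

A stochastic learning rate does accelerate nonconvex gradient methods almost surely. With exact gradients and nondegenerate critical points, an i.i.d. SF attains the optimal linear rate, while deterministic schedules gain at most a constant factor in the exponent over a constant learning rate. A polynomial gap remains at every level of multiplicative noise.

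Three questions are left open: how long the initial phase must last, which independent SFs are stable at degenerate critical points, and how far Assumption 1 can be weakened at infinity.

## References

[1] T. Mamalis, D. Stipanović, P. Voulgaris. Accelerated almost-sure convergence rates for nonconvex stochastic gradient descent using stochastic learning rates. arXiv:2110.12634, 2021.

[2] O. Sebbouh, R. M. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.

[3] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics* 32, 1953.

[4] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[5] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

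[6] L. Bai, B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.

[7] J. M. Altschuler, P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[8] Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.* 17, 2017.

[9] B. Grimmer, K. Shu, A. L. Wang. On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.

[10] Y. Liu, Z. Zeng, J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

[11] C. He, X. Jiang. Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.

[12] H. Sumi. Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. *Commun. Math. Phys.* 384, 2021.

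[13] E. Huynh, B. Engquist. Convergence of a randomized Newton method in nonconvex optimization. arXiv:2609.10465, 2026.

[14] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.

[15] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[16] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[17] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
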